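# Hierarchies in large networks with negative externalities

Claude

*Autonomous unpublished manuscript*

In the network formation game of Mele (2017) with $n$ identical players, the long-run probability of a directed network $g$ is

$$\pi_n(g)=\exp\Big\{\alpha\sum_{i,j}g_{ij}+\frac\beta2\sum_{i,j}g_{ij}g_{ji}-\frac\lambda n\sum_{i,j}\sum_{k\ne i}g_{ij}g_{jk}-n^2\psi_n\Big\}.\tag{1}$$

Here $\alpha$ is the value of a direct link, $\beta$ the value of reciprocity, and $-\lambda$ (Mele's $\gamma$) the externality from indirect links. For $\beta=0$, Mele shows that a positive externality produces Erdős–Rényi networks and that a strong negative one does not. His argument does not say what the network then looks like.

We take $\lambda>0$ and show that the players sort themselves into ranked classes. The structure of this hierarchy is governed by $\beta$ and by

$$\delta=\alpha+\beta/2-\lambda,$$

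the average gain in potential from one more link in a uniformly random network. We let $n\to\infty$, and then solve the model as $\lambda\to\infty$ for every fixed $(\delta,\beta)$.

- **Crystallization and melting (Theorem 2).** Outside the region
$$\beta\le0,\qquad|\delta|\le\operatorname{arcosh}(e^{-\beta/2})+2\sqrt{1-e^\beta},\tag{2}$$
there are asymptotically $\lambda/\ell$ classes, of equal size and equally spaced, where $\ell>0$ solves an explicit two-variable problem. Inside the region, the hierarchy melts into a continuum.
- **An infinite cascade (Theorem 3).** At the tip $\delta=\beta=0$ of this region the limit is unique for every $\lambda$. Every number of classes occurs, there are infinitely many phase transitions, and the number of classes is asymptotic to $(\lambda/2\pi)^2$.
- **Tournaments (Theorem 4).** A typical large tournament in which at most a fraction $\tau<1/4$ of the triples are cyclic is a uniquely determined block model. As $\tau\to0$, it has asymptotically $1/(8\tau)$ blocks.

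## 1 A primer on the variational problem

Let $\mathcal W$ be the set of measurable $h:[0,1]^2\to[0,1]$, and let $(\widetilde{\mathcal W},\delta_\square)$ be its quotient under the cut distance. This space is compact and homomorphism densities are continuous on it (Mele 2017, Appendix D.1 and Lemma 5). For $h\in\mathcal W$ put

$$D(u)=\int_0^1[h(u,v)-h(v,u)]\,dv,\qquad S(u)=\int_0^1[h(u,v)+h(v,u)-1]\,dv.$$

The reciprocity density is not continuous in the cut distance, so we absorb it into the entropy. Let $H(p,q)$ be the maximum of $\operatorname{Ent}(X,X')+\frac\beta2\mathbb P(X=X')$ over pairs of Bernoulli variables with means $p,q$. This function is continuous and concave. Define

$$F(h)=\int\Big[\frac\lambda4(D^2-S^2)+\frac\delta2S\Big]du+\frac12\iint H\big(h(u,v),h(v,u)\big)\,du\,dv.$$

The next statement adapts Theorems 3.1 and 3.2 of Chatterjee and Diaconis (2013). We include a proof because of the reciprocity term.

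**PROPOSITION 1** *The set $M^*\subset\widetilde{\mathcal W}$ of maximizers of $F$ is nonempty, and*
$$\psi\equiv\lim_{n\to\infty}\psi_n=\alpha/2-\lambda/4+\max F.$$
*For each $\eta>0$ there is $c>0$ such that $\pi_n(\delta_\square(g,M^*)>\eta)\le e^{-cn^2}$ for large $n$.*

**Proof.** Cut convergence implies weak convergence after relabeling, and $H$ is concave. Hence $F$ is upper semicontinuous and attains its maximum.

Let $\mathcal U(g)$ be the sum of the first three terms in the exponent of (1), minus $n^2(\alpha/2-\lambda/4)$. Note that $2g_{ij}g_{ji}=\mathbf 1_{g_{ij}=g_{ji}}+g_{ij}+g_{ji}-1$, and that the product of the normalized in- and out-degree is $((S+1)^2-D^2)/4$. Apply the Gibbs variational principle to independent dyads $(g_{ij},g_{ji})$ whose laws attain $H$ for a step approximation of a maximizer. This gives $\log\sum_g e^{\mathcal U(g)}\ge n^2\max F-o(n^2)$.

Now partition the networks into $e^{O_\varepsilon(n)}$ cells, on each of which every normalized degree varies by at most $\varepsilon$. Let $\mathcal A$ be a nonempty subset of a cell and let $\rho=\pi_n(\cdot\mid\mathcal A)$. Write $h_\rho$ for the mean graphon and $\rho^\otimes$ for the product of the dyad marginals. Then

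$$\log\sum_{g\in\mathcal A}e^{\mathcal U(g)}=\mathbb E_\rho\,\mathcal U+\operatorname{Ent}(\rho)\le n^2F(h_\rho)-\mathrm{KL}(\rho\,|\,\rho^\otimes)+O(\varepsilon n^2+n).$$

This gives the formula for $\psi$.

Suppose that every network in $\mathcal A$ is farther than $\eta$ from $M^*$. If $\delta_\square(h_\rho,M^*)\ge\eta/2$, then $F(h_\rho)\le\max F-c(\eta)$ by compactness. Otherwise every network in $\mathcal A$ is farther than $\eta/2$ from $h_\rho$. Hoeffding's inequality and a union bound over the $4^n$ cuts then give $\mathrm{KL}\ge-\log\rho^\otimes(\mathcal A)\ge c(\eta)n^2-O(n)$. Take $\varepsilon$ small and sum over the cells. ■

## 2 Non-constant solutions: earlier results

Theorem 14 of Mele (2017) shows, for $\beta=0$, fixed $\alpha$ and large $\lambda$, that a two-block graphon beats every constant. Aristoff and Zhu (2015) find two-block structure in directed graphs constrained by outward stars. Yin and Zhu (2016) study reciprocity, and Bhattacharya et al. (2026) prove symmetry breaking in colored models.

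Two papers on undirected graphs are closest to ours. Kenyon, Radin, Ren and Sadun (2017) prove that optimal graphons in star models have a bounded number of blocks. They also describe evidence that this number is unbounded in the constrained edge–triangle model. Yin, Rinaldo and Fadnavis (2016) show that the edge–triangle ERGM approaches Turán graphons, with any prescribed number of parts, along suitable rays. Those limits are $\{0,1\}$-valued and come from extremal graph theory.

In our regime the number of blocks diverges while neighboring blocks remain randomly linked, so entropy cannot be neglected. We know of no earlier determination of the number of blocks in such a regime.

## 3 Classes of players

Define

$$K(r,t)=\log\big(2\cosh r+2e^{\beta/2}\cosh t\big),\qquad \mathsf p(r,t)=\frac{e^r+e^{\beta/2+t}}{2\cosh r+2e^{\beta/2}\cosh t}.$$

The Gibbs principle for one dyad gives

$$H(p,q)+r(p-q)+t(p+q-1)\le K(r,t).\tag{3}$$

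Equality holds exactly when $p=\mathsf p(r,t)$ and $q=\mathsf p(-r,t)$. In that case $p-q=K_r$ and $p+q-1=K_t$, where subscripts denote derivatives.

To each graphon we attach the *rank* $x=\lambda D/2$ and the function $y=(\delta-\lambda S)/2$. Ranks lie in $I=[-\lambda/2,\lambda/2]$. For bounded functions $\bar x,\bar y$ on $[0,1]$, put

$$h_{\bar x,\bar y}(u,v)=\mathsf p\big(\bar x(u)-\bar x(v),\bar y(u)+\bar y(v)\big),$$

$$\mathcal L(\bar x,\bar y)=\frac12\iint K\big(\bar x(u)-\bar x(v),\bar y(u)+\bar y(v)\big)+\frac1\lambda\int\big[(\bar y-\delta/2)^2-\bar x^2\big].$$

**LEMMA 1** *For every $h$,*
$$F(h)-\lambda^{-1}\|x-\bar x\|_2^2+\lambda^{-1}\|y-\bar y\|_2^2\le\mathcal L(\bar x,\bar y).$$
*The left side is concave in $h$, and equality holds exactly for $h=h_{\bar x,\bar y}$.*

**Proof.** Expanding the squares turns the left side into
$$\frac12\iint H+\int(\bar xD+\bar yS)+\lambda^{-1}\int[(\bar y-\delta/2)^2-\bar x^2].$$
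Symmetrize the middle term in $u,v$ and apply (3). ■

The finiteness assertion in the next theorem uses the analyticity argument of Kenyon et al. (2017).

**THEOREM 1** *Let $h$ maximize $F$, for any $\alpha,\beta$ and $\lambda>0$. Then $h=h_{x,y}$, and $(x,y)$ takes finitely many values $(x_j,y_j)$, with $x_1<\dots<x_k$, on sets of measure $w_j/\lambda>0$. Moreover, let*
$$\Phi(x,y)=\sum_jw_jK(x-x_j,y+y_j)-x^2+(y-\delta/2)^2,$$
$$V(x)=\min_y\Phi(x,y)=\Phi(x,Y(x)).$$
*Then $V$ is real analytic, $y_j=Y(x_j)$, $|Y|\le|\delta|/2$, and every $x_j$ is a global maximizer of $V$.*

**Proof.** Take $(\bar x,\bar y)=(x,y)$ in Lemma 1. The concave functional there agrees with $F$ to first order at $h$, so $h$ maximizes it. Hence $h=h_{x,y}$.

For the moment, define $\Phi$ by integrating against $\lambda$ times the law of $(x,y)$. At almost every point $(x(u),y(u))$ we have $\Phi_x=\lambda D-2x=0$ and $\Phi_y=\lambda S+2y-\delta=0$. Since $\Phi_{yy}\ge2$, the functions $Y$ and $V$ are analytic, $y(u)=Y(x(u))$, and $V'(x(u))=0$. As $|V'(x)+2x|\le\lambda$, the function $V'$ has finitely many zeros.

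If $|Y(x)|\ge\max_j|y_j|$, no term of the sum in $2Y+\sum_jw_jK_t(x-x_j,Y+y_j)=\delta$ has sign opposite to $Y$. Hence $|Y(x)|\le|\delta|/2$. Applying this first at a class with largest $|y_j|$ gives the bound everywhere.

Finally, obtain $(\bar x,\bar y)$ by changing $(x,y)$ to $(z,Y(z))$ on a subset of class $j$ of measure $\varepsilon$. The $y$-function of $h_{\bar x,\bar y}$ is uniformly within $O(\varepsilon)$ of $\bar y$. By the equality case of Lemma 1,

$$F(h_{\bar x,\bar y})\ge\mathcal L(\bar x,\bar y)-O(\varepsilon^2)=F(h)+\frac\varepsilon\lambda\big(V(z)-V(x_j)\big)+O(\varepsilon^2).$$

Therefore $V(z)\le V(x_j)$. ■

We call $k$ the number of *classes* and write $\mu=\sum_jw_j\delta_{x_j}$, a measure of mass $\lambda$. From now on we subtract a constant from $\Phi$ so that $\max V=0$.

## 4 The lattice problem

Fix $t$ and abbreviate $K(r)=K(r,t)$. Write $e^{\beta/2}\cosh t=\cosh s$, where $s\ge0$ or $s\in i(0,\pi/2)$. The function $J(r)=K(r)-|r|$ is positive and decays exponentially. We will see that the value per unit length of a hierarchy with spacing $\ell$ is

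$$f(\ell,t)=\frac\ell2\sum_{m\in\mathbb Z}J(m\ell)-\frac{\ell^2}{12}\quad(\ell>0),\qquad f(0,t)=\frac12\int J.$$

Let $L(r)=\log(2\cosh(r/2))$, so that $K(r)=L(r+s)+L(r-s)$. Use the convention $\hat g(\xi)=\int g(r)e^{-i\xi r}dr$. The logistic density $L''$ has transform $\pi\xi/\sinh\pi\xi$. Thus, for $\xi\neq0$,

$$\hat K(\xi)=-\frac{2\pi\cos s\xi}{\xi\sinh\pi\xi},\qquad\hat J(\xi)=\hat K(\xi)+\frac2{\xi^2}.$$

With $\kappa=2\pi/\ell$, Poisson summation gives

$$f(0,t)=\frac{\pi^2}6+\frac{s^2}2,\qquad f(\ell,t)=f(0,t)+\sum_{m\ge1}\hat K(m\kappa).\tag{4}$$

The transform $\hat K$ changes sign exactly when $s$ is real and positive. Such a sign change is the physicists' criterion for cluster formation (Likos et al. 2001).

To prove that a lattice is optimal we use a linear programming bound, as in Cohn and Kumar (2007) and, for measures, Edwin (2024). The auxiliary function is a majorant of Beurling–Selberg type (see Vaaler 1985). The difficulty is to verify its two sign conditions for an oscillating $\hat K$, which we do by using the stationarity of the spacing.

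**LEMMA 2** *The function $f(\cdot,t)$ has a unique maximizer $\ell\ge0$. There is an even continuous $P\ge0$ with $P(r)=O(r^{-4})$ and $\frac12\int(J+P)=f(\ell,t)$, such that $Q=K+P$ has the following properties.*

1. *If $\cosh s\le1$, then $\ell=0$, $P=0$ and $\hat Q<0$.*
2. *If $\cosh s>1$, then $3s<\ell<4s$ and $P(r)=T(r)\sin^2(\pi r/\ell)$, with $T$ continuous and strictly positive. Also $\hat Q(\xi)<0$ for $0<|\xi|<\kappa$, and $\hat Q(\xi)=0$ for $|\xi|\ge\kappa$.*

**Proof.** Suppose that $\ell$ and $P=O(r^{-4})$ satisfy property 1 or 2. For any $\ell'>0$, Poisson summation gives

$$f(\ell',t)=\frac12\int(J+P)+\sum_{m\ge1}\hat Q(2\pi m/\ell')-\frac{\ell'}2\sum_mP(m\ell').$$

The assertions about the maximizer and its value follow. Property 1 is immediate, so let $s>0$.

For $\ell\in[3s,4s]$ put $a=\pi s/\ell\in[\pi/4,\pi/3]$, $b_1=\pi^2/\ell$ and $z=a+ib$. Let $\nu(b)$ count the odd positive integers $j$ with $jb_1<b$. Direct integration gives

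$$\hat K(\pi\sigma/\ell)=-4\ell\operatorname{Re}\int_0^\infty\nu(b)e^{i\sigma z}\,db\qquad(\sigma>0).\tag{5}$$

Write $z/\sin^2z=X_1(b)+iX_2(b)$, and define

$$\Lambda(\phi)=\operatorname{Im}\int_0^\infty\nu(b)\,\phi(z)\frac z{\sin^2z}\,db.$$

From (4), the derivative of (5) in $\sigma$, and $\sum_{m\ge1} me^{2imz}=-1/(4\sin^2z)$, we obtain $\partial_\ell f=2\Lambda(1)$.

*Step 1: elementary bounds.* Put $\vartheta=-\cos2a$ and $E(b)=2|\sin z|^2=\cosh2b+\vartheta$. Since $\vartheta/a$ increases with $a$, we have $0\le\vartheta\le3a/(2\pi)\le1/2$. Also $X_2=2N/E^2$, where

$$N(b)=b(1+\vartheta\cosh2b)-a\sin2a\sinh2b=b+b\sum_{m\ge0}\Big(\vartheta-\frac{2a\sin2a}{2m+1}\Big)\frac{(2b)^{2m}}{(2m)!}.$$

On our range, $a\sin2a$ is concave and at least $\pi/4$. So the coefficient of $b$ is negative, and the coefficients change sign at most once. Hence $N$ changes sign at most once on $(0,\infty)$, from negative to positive.

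Moreover $N(5/4)<0$. To see this, bound $\vartheta$ by $2a-\pi/2$. By concavity it is then enough to check the two endpoint values of $a$, where the comparisons are $1.25<4.75$ and $5.27<5.48$. The function

$$\frac{\vartheta(b-\frac54)E-N}{\sinh2b}=a\sin2a-\frac{(1-\vartheta^2)b+\frac54\vartheta E}{\sinh2b}$$

is increasing, and positive at $b=5/4$. Thus $N\le\vartheta(b-\frac54)_+E$ for all $b>0$.

Next, $\arg\sin^2z=2\arctan(\cot a\tanh b)$ lies between $0$ and $\min(\pi/2,2\arg z)$. So $\arg(z/\sin^2z)\ge-\min(\pi/4,\arg z)$, and the bound on $N$ shows that this argument is at most $\pi/6$. Altogether,

$$X_1\ge\frac{\sqrt2\,|z|}E,\qquad-\frac{2b}E\le X_2\le\frac{2\vartheta(b-\frac54)_+}E.\tag{6}$$

*Step 2: the choice of $\ell$.* At $\ell=4s$ we have $\vartheta=0$ and $N<0$, so $\partial_\ell f<0$. We claim that $\partial_\ell f>0$ at $\ell=3s$.

If $s\le2$, this holds because $b_1\ge\pi^2/6$ and $N(\pi^2/6)>12.6-12.2>0$. If $s>2$, use $0\le-J'(r)\le\min(J(r),2e^{-r}\cosh s)$ for $r>0$. Then

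$$e^s\partial_\ell f=e^s\log(1+e^{-s})+e^s\sum_{m\ge1}\big[J(m\ell)+m\ell J'(m\ell)\big]\ge0.93-(1+e^{-2s})\sum_{m\ge1}(3ms-1)e^{-(3m-2)s}.$$

The subtracted term decreases for $s\ge2$ and is below $0.7$ at $s=2$. We can therefore fix $\ell\in(3s,4s)$ with $\Lambda(1)=0$.

*Step 3: the main inequality.* Let $W(b)=\int_b^\infty\nu X_2=-\int_0^b\nu X_2$. It vanishes for $b\le b_1$, and it is nonnegative because $X_2$ changes sign once. We claim that

$$W(b)<\frac{\sqrt2\,ab\,\nu(b)}{E(b)}\le\frac{ab}{|z|}\nu(b)X_1(b)\qquad(b>b_1).\tag{7}$$

The second inequality is in (6). For $b\le1/2$, (6) gives $W\le\nu(b)b^2/E(0)$, which suffices because $bE(b)/E(0)\le\frac12\cosh1<\sqrt2\,a$.

For $b\ge1/2$ and $b'\ge b$ we use

$$\frac{\nu(b')}{\nu(b)}\le\frac{3b'+b}{2b},\qquad\frac{E(b)}{E(b')}\le\frac{e^{-2(b'-b)}}{1-e^{-2b}}.$$

The first bound follows from $\nu(b')\le(b'/b_1+1)/2$ and $b/b_1\le2\nu(b)+1\le3\nu(b)$. By (6),

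$$W(b)\le\frac{2\vartheta\,\nu(b)}{E(b)(1-e^{-2b})}\int_b^\infty\frac{3b'+b}{2b}\big(b'-\tfrac54\big)_+e^{-2(b'-b)}\,db'.$$

For $b\le5/4$ the integral equals $e^{2b-5/2}(27/4+b)/(8b)\le e^{2b-5/2}/b$. For $b\ge5/4$ it equals $b-\frac38-\frac3{32b}\le b$.

The function $e^{2b-5/2}/(b^2(1-e^{-2b}))$ is log-convex, and it is below $1.42$ at both $b=1/2$ and $b=5/4$. Also $1/(1-e^{-5/2})<1.42$. Hence $W\le2.84\,\vartheta b\nu/E\le1.36\,ab\nu/E$, which proves (7).

*Step 4: two families of test functions.* Consider

$$\phi_r(z)=\frac1{r^2-z^2}\quad(r\in\mathbb R),\qquad\phi^\theta(z)=-\frac{\sin\theta z}z\quad(0<\theta<2).$$

In both cases $v=\operatorname{Im}\phi$ satisfies $v>0$ and $\partial_av\le|z|v/(ab)$. For $\phi_r$, this holds because $v=2ab/|r^2-z^2|^2$ and $|\phi_r'|=|z|v/(ab)$. For $\phi^\theta$ we have $v=\int_0^\theta\sin(ua)\sinh(ub)\,du$, and $ua\cos ua\le\sin ua$ gives $\partial_av\le v/a$.

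Since $W=O(b^2e^{-2b})$, integration by parts and the Cauchy–Riemann equations yield

$$\Lambda(\phi)=\int_{b_1}^\infty\nu\,(X_1v+X_2\operatorname{Re}\phi)\,db=\int_{b_1}^\infty(\nu X_1v-W\partial_av)\,db>0,\tag{8}$$

where the last step uses (7) and $W\ge0$.

*Step 5: the majorant.* Set $T(r)=4\Lambda(\phi_{\pi r/\ell})$ and $P(r)=T(r)\sin^2(\pi r/\ell)$. Then $T>0$ by (8), and $T=O(r^{-4})$ because $\Lambda(1)=0$. For $\sigma>-2$ let

$$A(\sigma)=\operatorname{Re}\int_0^\infty\nu(b)\frac{e^{i\sigma z}}{\sin^2z}\,db.$$

The identity $\int e^{i|\sigma|z+i\sigma r}d\sigma=-2iz/(r^2-z^2)$ gives $\hat T(\pi\sigma/\ell)=4\ell A(|\sigma|)$. Thus, for $\sigma>0$,

$$\hat P(\pi\sigma/\ell)=\ell\,[2A(\sigma)-A(\sigma+2)-A(|\sigma-2|)].$$

By (5), $-\hat K(\pi\sigma/\ell)$ is the same expression without the absolute value. So $\hat Q(\pi\sigma/\ell)=0$ for $\sigma\ge2$. For $0<\sigma<2$ it equals $-2\ell\Lambda(\phi^{2-\sigma})$, which is negative by (8). ■

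It remains to choose $t$.

**LEMMA 3** *The problem*
$$\Psi(\delta,\beta)=\min_{t\in\mathbb R}\max_{\ell\ge0}\Big\{f(\ell,t)+\frac{(\delta-t)^2}4\Big\}\tag{9}$$
*has a unique solution $(\ell,t)$, and it satisfies $\delta-t=2\partial_tf(\ell,t)$. Moreover, $\ell=0$ if and only if (2) holds.*

**Proof.** The functions $f$ and $\partial_tf$ are continuous on $[0,\infty)\times\mathbb R$. Also $f$ is even and convex in $t$, and tends to $-\infty$ as $\ell\to\infty$, locally uniformly in $t$. By Lemma 2 and the envelope theorem, $f^*(t)=\max_\ell f(\ell,t)$ is convex and differentiable.

The first order condition $\delta=t+2(f^*)'(t)$ therefore defines an odd increasing bijection between $t$ and $\delta$. By Lemma 2, $\ell=0$ exactly when $\beta\le0$ and $|t|\le t_\beta=\operatorname{arcosh}(e^{-\beta/2})$. Finally, (4) gives $(f^*)'(t_\beta)=e^{\beta/2}\sinh t_\beta=\sqrt{1-e^\beta}$. ■

## 5 Directed ERGM with strong negative externalities

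**THEOREM 2** *(Crystallization and melting). Fix $\delta,\beta\in\mathbb R$, let $(\ell,t)$ solve (9), and let $\lambda\to\infty$. The following statements hold uniformly over all maximizers of $F$.*

1. *The limiting log-normalizing constant is*
$$\psi=\frac\alpha2-\frac\lambda6+\frac{\Psi(\delta,\beta)}\lambda+O(\lambda^{-2}).$$
2. *For each $\varepsilon>0$, all but a fraction $O_\varepsilon(1/\lambda)$ of the players belong to classes $j<k$ with*
$$|w_j-\ell|+|x_{j+1}-x_j-\ell|+|y_j-t/2|<\varepsilon.\tag{10}$$
3. *If (2) fails, only $O_\varepsilon(1)$ classes violate (10), and $k\sim\lambda/\ell$.*
4. *If (2) holds, then $k/\lambda\to\infty$.*

**Proof.** Take $K,J,P,Q$ at this value of $t$, and put

$$\mathcal E(\mu)=\frac12\iint K(x-x')\,d\mu\,d\mu-\int x^2d\mu.$$

*Step 1: upper bound.* Lemma 1 with $\bar x=x$ and $\bar y=t/2$ gives

$$\lambda^2F(h)\le\mathcal E(\mu)+\lambda(\delta-t)^2/4-\sum_jw_j(y_j-t/2)^2.$$

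Let $\mu_0$ be Lebesgue measure on $I$, and let $\eta=\mu-\mu_0$. For $x\in I$,

$$Q*\mu_0(x)=x^2+\frac{\lambda^2}4+2f(\ell,t)-\varrho(x),\qquad\varrho(x)=\int_{I^c}(J+P)(x-x')\,dx'.$$

Here $\varrho\ge0$ and $\int\varrho\,d\mu_0\le\int|r|(J+P)\,dr<\infty$. Write $K=Q-P$ and expand around $\mu_0$. Since $\eta$ has mass zero, Parseval's identity applies and gives

$$\mathcal E(\mu)\le\frac{\lambda^3}{12}+\lambda f(\ell,t)+O(1)-\frac1{4\pi}\int|\hat Q||\hat\eta|^2-\frac12\iint P(x-x')\,d\mu\,d\mu.$$

*Step 2: lower bound.* If $\ell=0$, let $\bar\mu=\mu_0$. If $\ell>0$, divide $I$ into $\lceil\lambda/\ell\rceil$ intervals of equal length $\ell'=\ell+O(1/\lambda)$, and let $\bar\mu$ put mass $\ell'$ at each midpoint. Summing the contributions of $|r|$ and $J$ separately gives

$$\mathcal E(\bar\mu)=\lambda^3/12+\lambda f(\ell,t)+O(1).$$

Choose $\bar x$ with law $\bar\mu/\lambda$, and let $\bar y=t/2$. By the first order condition in Lemma 3, the $y$-function of $h_{\bar x,\bar y}$ satisfies

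$$2y-t=\delta-t-\int K_t(\bar x-x',t)\,d\bar\mu(x')=O\big(\lambda^{-1}+e^{|\bar x|-\lambda/2}\big).$$

Hence $\lambda\|y-\bar y\|_2^2=O(1)$, and Lemma 1 gives $\lambda^2\max F\ge\lambda^3/12+\lambda\Psi-O(1)$. This proves part 1. It also shows that every maximizer satisfies

$$\int|\hat Q||\hat\eta|^2+\iint P(x-x')\,d\mu\,d\mu+\sum_jw_j(y_j-t/2)^2\le C.\tag{11}$$

*Step 3: local limits.* Choose a Schwartz probability density $\varphi$ with $\varphi(0)>0$ as follows. If $\ell=0$, take a Gaussian. If $\ell>0$, let $\hat\varphi$ be the self-convolution of an even bump function, positive exactly on $(-3\kappa/4,3\kappa/4)$.

In both cases $|\hat\varphi|^2/|\hat Q|$ is bounded and integrable on the support of $\hat\varphi$. By (11), $\varphi*\eta$ is bounded in $L^2$ and in $L^\infty$. In particular, $\mu$ gives uniformly bounded mass to unit intervals. The measure

$$\mathcal D=(\varphi*\eta)^2dx+\sum_jw_j\big[P*\mu(x_j)+(y_j-t/2)^2\big]\delta_{x_j}$$

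has bounded total mass. Call $z$ *$R$-regular* if $[z-R,z+R]$ lies in $I$ and has $\mathcal D$-mass at most $1/R$. By Fubini's theorem, the other points of $I$ form a set of length $O(R^2)$ for $R\ge1$, whatever the value of $\lambda$.

Take a sequence of maximizers and $R_n$-regular points $z_n$, with $R_n\to\infty$. Any vague limit of $\sum_jw_j\delta_{(x_j-z_n,y_j)}$ has the form $\mu_\infty\otimes\delta_{t/2}$, where

$$\varphi*\mu_\infty=1,\qquad\iint P(x-x')\,d\mu_\infty d\mu_\infty=0.$$

If $\ell=0$, the first identity makes $\mu_\infty$ Lebesgue measure.

If $\ell>0$, the second identity confines $\mu_\infty$ to a coset $x_0+\ell\mathbb Z$. The transform of $\mu_\infty-\ell\sum_m\delta_{x_0+m\ell}$ is then $\kappa$-periodic up to a phase. By the first identity it vanishes on an interval longer than $\kappa$. Hence $\mu_\infty=\ell\sum_m\delta_{x_0+m\ell}$.

*Step 4: convergence of the potential.* The kernels $K_t$ and $K_{rr}$ are analytic and decay exponentially in $r$, uniformly when both imaginary parts are at most $1$ and the second argument is bounded. Consider any centers $z_n$, regular or not, along which the translated measures converge. Then the translates of $\Phi_y$ and $\Phi_{xx}$ converge, with all derivatives, to analytic functions. Since $\Phi_{yy}\ge2$, the same holds for $Y$ and for $V''=\Phi_{xx}-\Phi_{xy}^2/\Phi_{yy}$.

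Now take regular centers as in Step 3. If $\ell=0$, the limit of $Y$ is $t/2$ by Lemma 3. The weights and gaps tend to zero locally, because $\mu_\infty$ is Lebesgue measure.

If $\ell>0$, each lattice point is a limit of ranks $x_j$ with $y_j\to t/2$. Both $\Phi$ and its gradient vanish at $(x_j,y_j)$. Consequently the translates of $V$ and of $\Phi(\cdot,t/2)$ converge in $C^2_{\rm loc}$, and the limits have double zeros on the lattice. The second limit has second derivative $\ell\sum_mK''(x-x_0-m\ell)-2$. Since $\hat P=-\hat K$ on $\kappa\mathbb Z\setminus\{0\}$, comparing Fourier series identifies this limit as $-\ell\sum_mP(x-x_0-m\ell)$. As $V\le\Phi(\cdot,t/2)$, we obtain

$$V_\infty(x)\le-c\sin^2\big(\pi(x-x_0)/\ell\big)\tag{12}$$

for a constant $c>0$. Thus $V_\infty<0$ off the lattice and $V_\infty''<0$ on it. On any bounded window there is eventually exactly one class near each lattice point, and none elsewhere.

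In both cases, arguing by contradiction, there is $R=R(\varepsilon)$ such that (10) holds for every class within distance $1$ of an $R$-regular point. The other classes lie in $O_\varepsilon(1)$ unit intervals, each of bounded mass. This proves part 2, and part 4 follows.

*Step 5: counting the exceptional classes.* Let $\ell>0$. For part 3 it suffices to bound the number of classes in a unit interval, uniformly for large $\lambda$.

If there were no such bound, we could center at intervals containing more and more zeros of $V$. The analytic limit of $V''$ would have a zero of infinite order, so it would vanish identically. But by (12), for some fixed $R_0$ and $c'>0$, every $R_0$-regular point is within distance $\ell$ of a point where $V''\le-c'$. Every point of $I$ is within a bounded distance of an $R_0$-regular point. The limit therefore cannot vanish identically. ■

In the crystalline phase, a typical class holds a share of about $\ell/\lambda$ of the players. A player links to someone $m$ classes below her with probability tending to $\mathsf p(m\ell,t)$. Positive reciprocity always produces this phase. Without reciprocity it occurs for every $\delta\ne0$, which leaves the case treated next.

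## 6 The balanced model

In this section $\beta=\delta=0$, so $\alpha=\lambda$ and $\ell=t=0$. By Theorem 1, $Y=0$, and every maximizer has the Bradley–Terry form

$$h(u,v)=\frac{e^{x(u)}}{e^{x(u)}+e^{x(v)}}.\tag{13}$$

Lemma 1 with $\bar y=0$ shows that $\mu$ maximizes $\mathcal E$ among all compactly supported measures of mass $\lambda$, and that $\mathcal E(\mu)=\lambda^2\max F$. Since $\hat K<0$, the functional $\mathcal E$ is strictly concave on these measures. (Convexity of this kind is a familiar tool for interaction energies; see Frank 2021.) The maximizer is therefore unique up to relabeling, and we denote it by $h_\lambda$. Its measure $\mu_\lambda$ is symmetric and weakly continuous in $\lambda$.

We count the classes through the zeros of

$$U(z)=\tfrac12V''(z)=\sum_j\frac{w_j}{4\cosh^2\frac{z-x_j}2}-1.$$

Dytso et al. (2020) bound the support of optimal channel inputs by counting zeros. Here the count is almost exact, and this leads to sharp asymptotics.

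As a rational function of $e^z$, $U$ has exactly $2k$ zeros modulo $2\pi i$. None lies on $\operatorname{Im}z=\pi$, where $U<0$. Since $V$ has double zeros at the ranks, Rolle's theorem gives at least two zeros of $U$ in each gap $(x_j,x_{j+1})$. Let $r_j<r_j'$ be the smallest and largest of them.

Only two zeros remain. By symmetry they are $\pm\zeta$, with $\zeta$ real or purely imaginary. Since $U\le0$ near each rank and near $+\infty$, each half-line $[x_j,\infty)$ contains an even number of zeros, counted with multiplicity. So if $\zeta$ is real, no rank separates $\zeta$ from $-\zeta$. By Step 3 of the preceding proof, every point of $I$ is within a bounded distance of a rank. Hence

$$\operatorname{Re}\zeta=O(1),\qquad x_k=-x_1=\lambda/2+O(1).\tag{14}$$

With $r$ running over all $2k$ zeros, comparison of zeros, poles and values at infinity gives

$$U(z)=-\frac{\prod_r\sinh\frac{z-r}2}{\prod_j\cosh^2\frac{z-x_j}2}.\tag{15}$$

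Shifting by $i\pi$, we obtain

$$M(z)\equiv1+\sum_j\frac{w_j}{4\sinh^2\frac{z-x_j}2}=\frac{G(z)}{B(z)^2},\tag{16}$$

where

$$B(z)=\prod_j\tanh\frac{z-x_j}2,\qquad G(z)=\frac{\prod_r\cosh\frac{z-r}2}{\prod_j\cosh^2\frac{z-x_j}2}.$$

Let $\chi$ equal $1$ on each $(x_j,r_j)$, $-1$ on each $(r_j',x_{j+1})$, and $0$ elsewhere. Then

$$\log G(z)=L(z-\zeta)+L(z+\zeta)-L(z-x_1)-L(z-x_k)-\int\chi(u)L'(z-u)\,du.\tag{17}$$

The next lemma shows that the last term is negligible. The reason is that, in most gaps, the zeros of $U$ lie near the quarter points.

**LEMMA 4** *As $\lambda\to\infty$, $\ \sup_x\big|\int_{-\infty}^x\chi\big|=o(\lambda)$.*

**Proof.** Since $|\chi|\le1$ and the points that are not $R$-regular have length $O(R^2)$, it suffices to prove the following along a subsequence of any given sequence. If $z_n$ is $R_n$-regular, $R_n\to\infty$ and $|z_n|\to\infty$, then $\int_0^1\chi(z_n+u)\,du\to0$.

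We repeatedly use one fact: analytic functions bounded by $C|\operatorname{Im}z|^{-C}$ on a disc are uniformly bounded on smaller discs. It follows from subharmonicity of the logarithm of the modulus.

*Step 1: the ranks are locally equally spaced.* Translate $z_n$ to the origin and work in $\Omega=\{|\operatorname{Re}z|<3,\ |\operatorname{Im}z|<2\}$. By (14) and (17), the first two derivatives of $\log G$ are bounded on $\Omega$.

Put $\Gamma=B/\sqrt G$. By (16), $\Gamma^{-2}$ has zero residue at each $x_j$, which means that $\Gamma''(x_j)=0$. (This is the device behind Stieltjes's electrostatic description of zeros.) Hence $q=-\Gamma''/\Gamma$ is analytic on $\Omega$. Also

$$\frac{\Gamma'}\Gamma=\sum_j\frac1{\sinh(z-x_j)}-\frac12(\log G)',\qquad q=-\Big(\frac{\Gamma'}\Gamma\Big)^2-\Big(\frac{\Gamma'}\Gamma\Big)'.$$

Let $\mathcal N=\sum_j1/\cosh x_j$. It tends to infinity because the translated measures converge to Lebesgue measure. The inequality $|\sinh(x+iy)|\ge|\sin y|\cosh x$ gives $|q|\le C\mathcal N^2/|\operatorname{Im}z|^2$. Direct evaluation gives $q(i\pi/2)=\mathcal N^2+O(\mathcal N)$. Along a subsequence, $q/\mathcal N^2$ therefore converges to an analytic function $q_\infty\not\equiv0$.

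The zeros of $\Gamma$ become dense on the real segment. A nonzero solution of $\Gamma''+q\Gamma=0$ has at most one zero on an interval where $q<0$. So $q_\infty>0$ at all but finitely many points of $[0,1]$. It is now enough to show that $\chi$ has mean $o(1)$ on any sequence of gaps $(x_j,x_{j+1})$ converging to a point where $q_\infty>0$.

Rescale by $z=x_j+\pi\omega/\sqrt{q(x_j)}$. By the differential equation, a constant multiple of $\Gamma$ converges to $\sin\pi\omega$, locally uniformly on $\mathbb C$. The same holds for $B$, since $(\log G)'$ is bounded. In particular the rescaled ranks converge to the integers. Along a further subsequence, the rescaled $\chi$ converges almost everywhere to a function $\chi_\infty$.

*Step 2: the shape of $V$.* By (14) and (15), on $\Omega\setminus\mathbb R$,

$$\frac d{dz}\log\frac U{B^2}=\int\frac{\chi(u)\,du}{4\sinh^2\frac{z-u}2}+O(1).$$

In the variable $\omega$, this logarithmic derivative is $O(1/|\operatorname{Im}\omega|)$. Normalize $U$ to have modulus one at $\omega=i$. By the fact above, a subsequence converges to a nonzero entire function $U_\infty$, and

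$$\Theta(\omega)\equiv\frac d{d\omega}\log\frac{U_\infty(\omega)}{\sin^2\pi\omega}=\int\frac{\chi_\infty(u)\,du}{(\omega-u)^2}\qquad(\omega\notin\mathbb R).$$

Integrate the bound $|\Theta|\le\pi/|\operatorname{Im}\omega|$ along hyperbolic geodesics, and use the same fact near the real axis. This gives $|U_\infty|\le C(1+|\omega|)^Ce^{2\pi|\operatorname{Im}\omega|}$.

The correspondingly normalized $V$ converges to a second primitive of $U_\infty$. This primitive obeys a bound of the same form and has double zeros at all integers. By Liouville's theorem it equals $\Pi(\omega)\sin^2\pi\omega$, where $\Pi$ is a nonzero real polynomial. Let $d$ be its degree.

For large real $|\omega|$ we have $U_\infty=\Pi(\omega)\,(2\pi^2\cos2\pi\omega+o(1))$. So in distant gaps the first and last zeros approach the quarter points, and the mean of $\chi_\infty$ on $[m,m+1]$ tends to zero as $|m|\to\infty$. The integral formula then gives $\omega\Theta(\omega)\to0$ as $\omega\to i\infty$. On the other hand,

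$$U_\infty/\sin^2\pi\omega=\Pi''+4\pi\Pi'\cot\pi\omega+2\pi^2\Pi\,(\cot^2\pi\omega-1),$$

which gives $\omega\Theta(\omega)\to d$. Thus $d=0$, and $U_\infty$ is a multiple of $\cos2\pi\omega$. The rescaled $r_j$ and $r_j'$ converge to $1/4$ and $3/4$, as required. ■

**THEOREM 3** *(The cascade). Let $\beta=0$ and $\alpha=\lambda$. For every $\lambda>0$ the network converges in probability to $h_\lambda$. Let $k(\lambda)$ be its number of classes.*

1. *As $\lambda\to\infty$, $\ k(\lambda)\sim\lambda^2/(4\pi^2)$. More precisely, the number of classes with normalized out-degree in $[u_1,u_2]\subset[0,1]$ is*
$$\frac{\lambda^2}{\pi^2}\int_{u_1}^{u_2}\min(u,1-u)\,du+o(\lambda^2).$$
2. *The numbers $\lambda_m=\inf\{\lambda:k(\lambda)>m\}$ satisfy $4=\lambda_1<\lambda_2<\cdots$ and $\lambda_m\sim2\pi\sqrt m$. There are exactly $m$ classes on an interval of positive length ending at $\lambda_m$.*
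3. *Along this line, $\psi$ is continuously differentiable, and it fails to be analytic at every $\lambda_m$.*

**Proof.** Convergence follows from Proposition 1 and uniqueness.

For part 1, take logarithms in (16):

$$-2\sum_j\log\Big|\tanh\frac{x-x_j}2\Big|=\log M(x)-\log G(x).\tag{18}$$

Since $L'$ is bounded and monotone, Lemma 4 makes the integral in (17) uniformly $o(\lambda)$ on the real line. By (14), $-\log G$ therefore differs from $(\lambda/2-|x|)_+$ by $o(\lambda^2)$ in $L^1[-\lambda,\lambda]$. For imaginary $\zeta$, we use here that $\log(2\cosh x+2\cosh\zeta)-|x|$ is bounded in $L^1(\mathbb R)$.

The weights $w_j$ are bounded, so $\int_{-\lambda}^\lambda M^{1/4}\le2\lambda+Ck$. Jensen's inequality and $k/\lambda\to\infty$ give

$$0\le\int_{-\lambda}^\lambda\log M\le8\lambda\log(1+Ck/\lambda)=o(k).$$

Finally, $\int_{\mathbb R}-2\log|\tanh(x/2)|\,dx=\pi^2$. Integrating (18) over $[-\lambda,\lambda]$ yields $\pi^2k\sim\lambda^2/4$. Integrating it against continuous functions of $x/\lambda$ shows that $\lambda^{-2}\sum_j\delta_{x_j/\lambda}$ converges weakly to the measure with density $\pi^{-2}(1/2-|u|)_+$. The out-degree of class $j$ is $1/2+x_j/\lambda$, so part 1 follows.

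For part 2, note that if $\lambda\le4$ then $V$ is strictly concave, so $k=1$. If $\lambda>4$, a single class would have $V''(x_1)>0$, which is impossible. Thus $\lambda_1=4$. For $\lambda$ near any $\lambda'$ we have

$$k(\lambda')\le k(\lambda)\le k(\lambda')+1.$$

The first inequality follows from weak continuity of $\mu_\lambda$. For the second, Hurwitz's theorem shows that $U_\lambda$ has at most $2k(\lambda')$ zeros in $[-\lambda',\lambda']$, while it has at least $2k(\lambda)-2$ there.

These inequalities force $k(\lambda_m)=m$, and $k=m$ just to the left of $\lambda_m$. Hence the $\lambda_m$ increase strictly to infinity, and part 1 gives their asymptotics.

For part 3, the convex function $\max F$ has the subgradient $\lambda^{-3}\int x^2d\mu_\lambda$. This is continuous in $\lambda$, so $\max F$ is $C^1$.

Now restrict $\mathcal E$ to measures with $m$ atoms. At $\mu_{\lambda_m}$, its second variation in a direction with $\sum_j\dot w_j=0$ is

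$$\frac1{2\pi}\int\hat K(\xi)\Big|\sum_j(\dot w_j-i\xi w_j\dot x_j)e^{-i\xi x_j}\Big|^2d\xi+\sum_jw_jV''(x_j)\dot x_j^2,$$

which is negative definite. The implicit function theorem gives an analytic branch of $m$-atom critical points for $\lambda$ near $\lambda_m$. This branch coincides with $\mu_\lambda$ to the left of $\lambda_m$. If $\psi$ were analytic at $\lambda_m$, the branch would also attain the maximum to the right. Uniqueness would then give $k=m$ there, contradicting the definition of $\lambda_m$. ■

For the edge and two-path model of Mele's Theorem 14, that is $\beta=0$, Theorems 2 and 3 give the asymptotic number of classes for every fixed $\delta$. For $\beta<0$ we have not determined the exact rate inside region (2). When $\delta$ diverges with $\lambda$, as it does for fixed $\alpha$, we prove only Theorem 1.

## 7 Tournaments with few cyclic triples

The graphon (13) satisfies $h(u,v)+h(v,u)=1$, so it is a limit of tournaments. As a result, Theorem 3 also solves the lower tail problem for cyclic triangles over its whole range.

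**THEOREM 4** *Fix $0<\tau<1/4$. Let $T_n$ be uniformly distributed over the tournaments on $n$ labeled vertices in which at most a fraction $\tau$ of the triples are cyclic. There is $\lambda=\lambda(\tau)$ such that $T_n\to h_\lambda$ in probability in the cut distance. As $\tau\to0$, the number of classes of this limit is asymptotic to $1/(8\tau)$.*

**Proof.** A tournament with out-degrees $d_i$ has $\binom n3-\sum_i\binom{d_i}2$ cyclic triples (Kendall and Babington Smith 1940). The cyclic fraction is therefore $\tau(h)+O(1/n)$, where $\tau(h)=\frac14-\frac34\int D^2$. Let $\mathcal I(h)=\iint[h\log h+(1-h)\log(1-h)]$. On tournament graphons the balanced functional is

$$F(h)=\lambda/12-\lambda\tau(h)/3-\mathcal I(h).$$

Hence $h_\lambda$ is the unique minimizer of $\mathcal I$ among tournament graphons with $\tau(h)\le\tau(h_\lambda)$.

The convex function $\max F-\lambda/12$ has the continuous derivative $-\tau(h_\lambda)/3$. By Theorem 2 and (4), the function itself is asymptotic to $\pi^2/(6\lambda)$. Monotonicity of the derivative then gives $\tau(h_\lambda)\sim\pi^2/(2\lambda^2)$. Since $\tau(h_4)=1/4$, there is a largest $\lambda$ with $\tau(h_\lambda)=\tau$. As $\tau\to0$, Theorem 3 gives $k\sim\lambda^2/(4\pi^2)\sim1/(8\tau)$.

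It remains to prove convergence. Sampling from $h_{\lambda'}$ and letting $\lambda'\downarrow\lambda$ shows that there are at least $\exp\{-\frac12n^2\mathcal I(h_\lambda)-o(n^2)\}$ admissible tournaments.

Let $\mathcal A$ consist of the admissible tournaments in one of the cells of Proposition 1 that are farther than $\eta$ from $h_\lambda$. Let $\rho$ be uniform on $\mathcal A$, and set $h_\rho=1/2$ on the diagonal blocks. Then

$$\log|\mathcal A|\le-\tfrac12n^2\mathcal I(h_\rho)-\mathrm{KL}(\rho\,|\,\rho^\otimes),\qquad\tau(h_\rho)\le\tau+O(\varepsilon+1/n).$$

If $\delta_\square(h_\rho,h_\lambda)\ge\eta/2$, compactness and uniqueness give $\mathcal I(h_\rho)\ge\mathcal I(h_\lambda)+c(\eta)$ for small $\varepsilon$ and large $n$. Otherwise $\mathrm{KL}\ge c(\eta)n^2-O(n)$, as in Proposition 1. Summing over the $e^{O(n)}$ cells completes the proof. ■
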